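\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\theoremstyle{definition}
\newtheorem{example}{Example}

\title{Spline Approximations of Supply Function Equilibria:\\ Error Bounds and Rates of Convergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Supply function equilibria (SFE) of asymmetric firms with capacity constraints must usually be found numerically. Yu and Campos-N\'a\~nez proposed a spline method and stated that its residual in the first order conditions vanishes as the mesh is refined. We show that this can fail. We then replace the residual by a duality gap, which makes the spline program convex and bounds the distance to the equilibrium itself. For any number of firms with convex differentiable costs and concave demand, the resulting splines converge to any strong SFE whose total supply at the highest price is given, even if it has jumps. Under explicit nondegeneracy conditions, and for costs and demand of class $C^{r+1}$ with $r\ge2$, the $L^2$ error is $O(N^{-r})$ on $O(N)$ knots that include the prices where capacities bind. The exponent is optimal. For analytic data under the same conditions these prices need not be known: accuracy $\delta$ is reached by solving convex programs whose number and size are polynomial in $\log(1/\delta)$, with a degree that depends on the market.
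\end{abstract}

\section{Introduction}

A firm that must make its offer before demand is known can commit to a supply function, which names a quantity for every price. Klemperer and Meyer \cite{KM} introduced the resulting supply function equilibrium (SFE). Following Green and Newbery \cite{GN}, it has become a standard model of electricity auctions. We study strong equilibria, in which each offer is optimal for every realization of demand.

Three features make these equilibria hard to approximate: (1) the differential equations that they satisfy are singular at the prices where firms start to produce, and supply can jump there; (2) supply has kinks where capacities start to bind, at prices that are not known in advance; (3) a strong SFE need not exist or be unique, so it is not evident what a small residual in the equations means.

Baldick and Hogan \cite{BH} computed equilibria by iterating damped best responses, and Holmberg \cite{Hol} by a shooting method. Holmberg, Newbery and Ralph \cite{HNR} gave sufficient conditions for equilibria in step functions to converge to a continuous SFE as the number of steps grows.

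Anderson and Hu \cite{AH} described the structure of strong equilibria of asymmetric firms. When demand can be low enough for one firm to serve it, they showed that the equilibria are ordered, and that at most one of them has all firms but one at capacity at the highest demand. They also proposed a piecewise linear discretization and studied its convergence.

Yu and Campos-N\'a\~nez \cite{YC} simplified that discretization with splines. Their general method is a nonconvex program that minimizes the largest violation of the Karush--Kuhn--Tucker (KKT) conditions at the midpoints of the knot intervals. Their Theorem 3 states that, if an equilibrium exists, the optimal quadratic splines satisfy the KKT conditions at every price in the limit. The statement concerns residuals, and gives no bound on the distance to an equilibrium. Its proof also uses one modulus of continuity for all meshes, and Example \ref{ex:counter} below shows that the conclusion fails for some optimal solutions. We know of no earlier error bound or rate of convergence for approximations of an asymmetric SFE over a price range that contains its jumps and kinks.

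In this paper we keep the splines and the KKT conditions of \cite{YC}, and change the way a violation is measured. In Section \ref{sec:gap} we define a gap $J$ that bounds, with explicit constants, both the distance to an equilibrium and the gain from any deviation. In Section \ref{sec:method} we show that minimizing $J$ over splines is a convex program, and that its solutions converge to any strong SFE, selected by its total supply at the highest price. These sections assume no more about costs and demand than \cite{YC}. Section \ref{sec:rates} adds smoothness and a nondegeneracy condition (R). There we obtain order $r$ for $C^{r+1}$ data, and exponential convergence in the degree for analytic data, provided that the mesh resolves the prices where capacities bind. For analytic data we also give a procedure that finds such a mesh. Section \ref{sec:examples} contains the counterexample and a lower bound.

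Turning a differential inclusion into the minimization of a Fenchel gap is an idea of Brezis and Ekeland \cite{BE} and Nayroles \cite{Nay}. See Ghoussoub \cite{Gh} for skew-adjoint operators, and Antil, Kaltenbach and Kirk \cite{AKK} for error control in gradient flows. Graded meshes are a classical tool \cite{GB}, and locating a singularity by extrapolation goes back to Harten \cite{Har}. Our contribution is to show that the SFE problem has this convex structure, and to carry the approximation through its singular points.

\section{Measuring the Error in the First Order Conditions}\label{sec:gap}

There are $m\ge2$ firms, and prices range over $[a,b]$. Put $L=b-a$. Firm $i$ has capacity $K_i>0$ and a convex differentiable cost $C_i$ on $[0,K_i]$. We call $c_i=C_i'(0)$ its \emph{entry price} and assume $a\le c_i<b$. Demand is $D(p)+\varepsilon$, where $\varepsilon$ is a shock and $D$ is concave, strictly decreasing and continuously differentiable. Thus $d=-D'$ is non-decreasing, and positive on $(a,b]$.

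A \emph{profile} $s$ consists of non-decreasing functions $s_i:[a,b]\to[0,K_i]$, taken right-continuous on $[a,b)$ and left-continuous at $b$. The residual demand of firm $i$ is $\varepsilon-R_i(p)$, where
\[
R_i=\sum_{j\ne i}s_j-D.
\]
An \emph{outcome} of the shock $\varepsilon$ is a price $p\in(a,b)$ together with quantities $q_j\in[s_j(p^-),s_j(p)]$ that sum to $D(p)+\varepsilon$. The profile is a \emph{$\delta$-equilibrium} if every shock that has an outcome has one for which
\begin{equation}\label{eq:def}
xq-C_i(q)\le pq_i-C_i(q_i)+\delta
\end{equation}
for all $i$, all $x\in(a,b)$ and all $0\le q\le\min\{K_i,\varepsilon-R_i(x^-)\}$. These are the pairs for which firm $i$ secures a price of at least $x$ by offering $q$. A \emph{strong SFE} is a $0$-equilibrium. As in \cite{YC}, optimality is thus required over the whole price range.

The \emph{capacity price} of firm $i$ is $\kappa_i=\inf\{p:s_i(p)=K_i\}$, or $b$ if the set is empty. Its margin is $M_i(p)=p-C_i'(s_i(p))$. Let
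\[
g_i(p,q)=\frac{q}{p-C_i'(q)}\quad\text{if }C_i'(q)<p,\qquad g_i(p,q)=\infty\quad\text{otherwise.}
\]
The following facts are essentially due to Anderson and Hu \cite{AH}. We prove them in the form that we need.

\begin{prop}\label{P:structure}
Let $s$ be a strong SFE.
\begin{enumerate}
\item[(i)] $s_i=0$ on $[a,c_i]$, and $M_i$ has a positive lower bound on each compact subset of $(c_i,b)$.
\item[(ii)] No two supply functions jump at the same price.
\item[(iii)] On $(c_i,b)$ we have $dR_i=g_i(p,s_i(p))\,dp+\lambda_i$, where $\lambda_i$ is a nonnegative measure carried by the prices at which $s_i$ is continuous and equals $K_i$.
\item[(iv)] Jumps occur only at entry prices.
\end{enumerate}
\end{prop}

\begin{proof}
For $p\in(a,b)$, the shock $\sum_js_j(p)-D(p)$ has the single outcome $(p,s(p))$. Suppose $s_i(p)>0$. Taking $x=p$ in (\ref{eq:def}) gives $M_i(p)\ge0$. Raising the price along the residual demand gives $s_i(p)\le M_i(p)R_i'(p)$ wherever the derivative exists. Since $M_i(t)\le M_i(p)+t-p$ for $t>p$, integration yields
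\begin{equation}\label{eq:log}
s_i(p)\log\Big(1+\frac{t-p}{M_i(p)}\Big)\le R_i(t)-R_i(p),\qquad p<t<b.
\end{equation}
By right-continuity this also holds for $p=a$. Hence $s_i(p)>0$ forces $M_i(p)>0$, and so $p>c_i$. If $s_i(p)=0$, then $M_i(p)=p-c_i$. As $M_i$ is lower semicontinuous, (i) follows.

If two firms jump at $p$, lower the above shock by less than either jump. In any outcome some firm $i$ has $q_i<s_i(p)$, while one of its rivals has $q_j>s_j(p^-)$. Then $\varepsilon-R_i(p^-)>q_i$, and firm $i$ gains by selling more at $x=p$, because $M_i(p)>0$. This proves (ii).

Let $c_i<p<\kappa_i$. At the outcome $(p,s(p))$ firm $i$ has spare capacity and a positive margin, so the same deviation shows that $R_i$ does not jump at $p$. Lowering the price along the residual demand gives
\[
\limsup_{x\uparrow p}\frac{R_i(p)-R_i(x)}{p-x}\le g_i(p,s_i(p)).
\]
The left side is at least $d(p)>0$, so $s_i(p)>0$. By (i) the right side is locally bounded, so $R_i$ is locally Lipschitz on $(c_i,\kappa_i)$. The first paragraph gives $R_i'\ge g_i(p,s_i)$ almost everywhere on $(c_i,b)$. Thus $\lambda_i\ge0$, and $\lambda_i$ is carried by $[\kappa_i,b)$. If it has an atom at $\kappa_i$, then $s_i$ is continuous there by (ii). This proves (iii).

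Finally, let $s_j$ jump at a price $p$ that is not an entry price. By (iii) each rival has $p<c_i$ or $p\ge\kappa_i$, so $R_j'=d$ just above $p$. Limits from the two sides give $g_j(p,s_j(p))\le d(p)\le g_j(p,s_j(p^-))$. This is impossible, since $g_j(p,\cdot)$ is strictly increasing where it is finite.
\end{proof}

For $0\le q\le K_i$ and $y\ge0$ define
\[
F_i(p,q)=\int_0^qg_i(p,z)\,dz,\qquad F_i^*(p,y)=\max_{0\le z\le K_i}\{zy-F_i(p,z)\},
\]
and let $\Phi_i(p,y)$ be the maximizer. It is zero for $p\le c_i$. For $p>c_i$ it is the solution $z$ of $g_i(p,z)=y$, or $K_i$ if there is none. Both $\Phi_i$ and $F_i^*$ are continuous, and $\partial_yF_i^*=\Phi_i$. The \emph{gap} is
\[
\Gamma_i(p,q,y)=F_i(p,q)+F_i^*(p,y)-qy\ge0.
\]
It vanishes exactly when $q=\Phi_i(p,y)$. For $y>0$ this is the KKT system of a firm whose residual demand has slope $-y$. By Proposition \ref{P:structure}, a strong SFE has $\Gamma_i(p,s_i,R_i')=0$ almost everywhere.

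For $p>c_i$, the function $F_i(p,q)-q^2/(2(p-c_i))$ is convex in $q$, because $g_i(p,q)-q/(p-c_i)$ is non-decreasing. This has two consequences. If $g_i(p,z)<\infty$, then
\begin{equation}\label{eq:lower}
\Gamma_i(p,q,y)\ge(q-z)\big(g_i(p,z)-y\big)+\frac{(q-z)^2}{2(p-c_i)},
\end{equation}
and the first term is nonnegative for $z=\Phi_i(p,y)$. If $e=y-g_i(p,q)$ is finite, with positive and negative parts $e_\pm$, then $\Gamma_i\le\max_{0\le z\le K_i}\{(z-q)e-(z-q)^2/(2L)\}$, so
\begin{equation}\label{eq:upper}
\Gamma_i(p,q,y)\le\min\Big\{\frac L2e^2,\ \frac L2e_-^2+(K_i-q)e_+\Big\}.
\end{equation}

Call a profile $v$ \emph{admissible} if it is Lipschitz and $v_i=0$ on $[a,c_i]$ for all $i$. Put $y_i[v]=d+\sum_{j\ne i}v_j'$. Given a target $\sigma$ for the total supply at $b$, let
\begin{equation}\label{eq:J}
J(v)=\sum_i\int_a^b\Gamma_i(p,v_i,y_i[v])\,dp+\frac12\Big(\sum_iv_i(b)-\sigma\Big)^2.
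\end{equation}
The target selects an equilibrium. It is determined by the data when prices can be high enough, namely when
\begin{equation}\tag{T}
d(b)\big(b-C_i'(K_i)\big)>K_i\quad\text{for all firms but at most one.}
\end{equation}
Indeed, a strong SFE has $s_i=\Phi_i(p,R_i')\ge\Phi_i(p,d)$ almost everywhere. Near $b$ the firms in (T) are therefore at capacity, and the remaining firm has $R_i'=d$. So every strong SFE has total supply $\sigma^*=\sum_i\Phi_i(b,d(b))$ at $b$.

We measure errors in the norm
\[
\|u\|^2=\frac1L\sum_i\int_a^bu_i^2\,dp+\sum_iu_i(b)^2.
\]

\begin{thm}\label{T:bound}
Let $v$ be an admissible profile.
\begin{enumerate}
\item[(a)] If $s$ is a strong SFE with $\sum_is_i(b)=\sigma$, then $\|v-s\|^2\le2J(v)$.
\item[(b)] Whether or not a strong SFE exists, $v$ is a $3L\sqrt{J(v)}$-equilibrium.
\end{enumerate}
\end{thm}

\begin{proof}
We may assume $J(v)<\infty$.

(a) Let $u=v-s$. Then $u_i=0$ on $[a,c_i]$, and $u_i\le0$ on the set that carries $\lambda_i$. Hence
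\[
\int_{c_i}^bu_i\big(g_i(p,s_i)-y_i[v]\big)\,dp\ge\int_{(a,b)}u_i\big(dR_i-y_i[v]\,dp\big)=-\sum_{j\ne i}\int_{(a,b)}u_i\,du_j.
\]
For $i\ne j$ the functions $u_i$ and $u_j$ have no common jump, so $d(u_iu_j)=u_i\,du_j+u_j\,du_i$. The right sides therefore sum to
\[
-\sum_{i<j}u_i(b)u_j(b)=\frac12\sum_iu_i(b)^2-\frac12\Big(\sum_iu_i(b)\Big)^2.
\]
The last term cancels the last term of (\ref{eq:J}). Now apply (\ref{eq:lower}) with $z=s_i(p)$.

(b) Form $R_i$ from $v$, and let a shock clear at $p$. Write $q(t)=\varepsilon-R_i(t)$, $y=y_i[v]$ and $\Gamma=\Gamma_i(t,v_i,y)$. Since $J(v)<\infty$, for almost every $t$ we have $C_i'(z)<t$ whenever $0\le z<v_i(t)$.

In a deviation $(x,q)$ we can raise $x$ without loss until $q=q(x)$ or $x=b$. In the second case we can raise $q$ to $q(b)<v_i(b)$ without loss. So it suffices to consider $q=q(x)\in[0,K_i]$. The gain is then the integral, over the interval between $p$ and $x$, of
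\[
G(t)=\pm\big(q(t)-M(t)y(t)\big),\qquad M(t)=t-C_i'(q(t)),
\]
where the sign is that of $x-p$. On this interval $\pm(v_i(t)-q(t))\ge\Delta(t):=|R_i(t)-R_i(p)|$.

At almost every $t$ with $G>0$ we have $0<M\le L$. For $x>p$ this follows from $q(t)<v_i(t)$, and for $x<p$ from $G>0$. Thus $G=\pm M(g_i(t,q)-y)$, and (\ref{eq:lower}) with $z=q(t)$ gives
\[
G\le L\Gamma/\Delta.
\]
We also have
\[
G\le\sqrt{2(t-c_i)\Gamma}+Ly.
\]
This is clear for $x<p$. For $x>p$, the number $z=\Phi_i(t,y)$ is less than $q$ and satisfies $z=(t-C_i'(z))y$. Hence $G=q-z+(C_i'(q)-C_i'(z))y\le v_i-z+Ly$, and (\ref{eq:lower}) applies.

Fix $\theta>0$. Use the first bound where $\Delta>\theta$. Use the second where $\Delta\le\theta$, noting that the integral of $y$ over that set is at most $\theta$. By the Cauchy--Schwarz inequality the gain is at most $LJ(v)/\theta+L\sqrt{J(v)}+L\theta$. Let $\theta\downarrow\sqrt{J(v)}$.
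\end{proof}

The norm also controls prices, uniformly in the shock. If a shock clears at $p$ under $s$ and at $\hat p$ under $v$, the total supplies differ by at least $d(a)|\hat p-p|$ between these prices. Therefore
\[
d(a)^2|\hat p-p|^3\le mL\|v-s\|^2.
\]

\section{A Convex Method for Finding SFE}\label{sec:method}

Choose knots $\tau$ in $[a,b]$, including both ends, with largest interval $|\tau|$. Choose also a space of splines on $\tau$, of degree $r\ge1$ and of any smoothness from $C^0$ to $C^{r-1}$. Let $J_\tau$ be either $J$ itself (\emph{exact integration}) or the finite sum obtained from (\ref{eq:J}) by the Gauss rule with $r+1$ price levels in each knot interval. Our statements hold for both choices unless we say otherwise. The method is
\begin{equation}\label{eq:program}
\rho=\min\{J_\tau(v):v\text{ is an admissible spline profile}\}.
\end{equation}

The only nonconvex terms in the gaps are the products $v_iv_j'$. Both choices integrate them exactly, and they sum to a total derivative. Hence
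\[
J_\tau(v)=\sum_i\int_a^b\big[F_i(p,v_i)+F_i^*(p,y_i[v])-d(p)v_i\big]dp+\frac12\sum_iv_i(b)^2-\sigma\sum_iv_i(b)+\frac{\sigma^2}2,
\]
with the integral understood in the chosen sense. The squares $v_i^2$ are also integrated exactly, so $J_\tau(v)-\frac12\|v\|^2$ is convex. The feasible set is compact and convex, and $J_\tau$ is nonnegative, lower semicontinuous and finite at $0$. So (\ref{eq:program}) has a unique solution $\hat s$, and every admissible spline profile $w$ satisfies
\begin{equation}\label{eq:compare}
\rho+\tfrac12\|w-\hat s\|^2\le J_\tau(w).
\end{equation}

\begin{thm}\label{T:conv}
Fix the degree $r$.
\begin{enumerate}
\item[(a)] Let $s$ be a strong SFE and $\sigma=\sum_is_i(b)$. As $|\tau|\to0$, we have $\rho\to0$ and $\|\hat s-s\|\to0$. Moreover $\hat s\to s$ uniformly on every compact set that contains no jump of $s$.
\item[(b)] If no strong SFE exists, then with exact integration $\rho$ has a positive lower bound that does not depend on $\tau$ or $\sigma$.
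\end{enumerate}
In particular, under \textup{(T)}, with $\sigma=\sigma^*$ and exact integration, $\rho\to0$ if and only if a strong SFE exists.
\end{thm}

\begin{proof}
(a) By (\ref{eq:compare}), it suffices to find admissible splines $w$ for which $J_\tau(w)$ and $\|w-s\|$ are small. Locally uniform convergence then follows from monotonicity. We truncate $s$, smooth it toward lower prices, and pass to splines.

For small $\alpha>0$, let $\mu_j$ be the restriction of $ds_j$ to $(c_j+\alpha,b-\alpha)$, and let $\tilde s_j(p)=\mu_j((-\infty,p])$. The total discarded mass $\omega$ tends to zero with $\alpha$, and $0\le s_j-\tilde s_j\le\omega$. Take a smooth probability density $\varphi$ supported in $[0,1]$, and for $0<\beta<\alpha/2$ put
\[
v_j(p)=\int\tilde s_j(p+\beta t)\varphi(t)\,dt.
\]
This profile is smooth, and $v_j$ vanishes up to $c_j+\alpha/2$. Beyond that price,
\[
p-C_j'(v_j(p))\ge M_j\big(\min\{p+\beta,b-\alpha\}\big)-\beta.
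\]
By Proposition \ref{P:structure}(i), these margins have a positive lower bound for all small $\beta$.

Write $v_j'=f_j+n_j$, where $f_j$ and $n_j$ are the smoothed absolutely continuous and singular parts of $\mu_j$. Since $\partial_y\Gamma_i=\Phi_i-q\in[-K_i,K_i-q]$, for $p>c_i$ we have
\[
\Gamma_i(p,v_i,y_i[v])\le\Gamma_i(p,v_i,R_i')+K_i\sum_{j\ne i}|f_j-s_j'|+(K_i-v_i)\sum_{j\ne i}n_j.
\]
For $p\le c_i$ the gap is zero. Integrate over $(c_i,b)$ and let $\beta\to0$. By dominated convergence, the first term tends to the integral of
\[
\Gamma_i(p,\tilde s_i,R_i')=F_i(p,\tilde s_i)-F_i(p,s_i)+(s_i-\tilde s_i)R_i'\le\omega R_i'.
\]
The second term has limit at most $K_i\omega$. In the third, smoothing moves mass downward, so only singular mass located strictly above $c_i$ contributes. By Proposition \ref{P:structure}(iii), this mass lies where $s_i$ is continuous and equals $K_i$. The upper limit is therefore at most $\omega\sum_jK_j$. As $v(b)=\tilde s(b)$, the upper limits of $J(v)$ and $\|v-s\|$ are $O(\omega)$.

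Finally fix $\alpha$ and $\beta$. Let $w$ be the Schoenberg approximation of $v$, whose B-spline coefficients are the values of $v$ at the knot averages \cite{dB}. It preserves monotonicity and bounds, and is admissible for small $|\tau|$. The coefficients of $w'$ are difference quotients of $v$, so $w\to v$ and $w'\to v'$ uniformly. By the bound on the margins, the gaps of $w$ converge uniformly to those of $v$, which are continuous. Hence $J_\tau(w)\to J(v)$.

(b) Otherwise there are admissible profiles $v^n$ that are $\delta_n$-equilibria with $\delta_n\to0$, by Theorem \ref{T:bound}(b). By Helly's theorem, a subsequence converges to a profile $s$ at all its continuity points in $(a,b)$. Take a shock that has an outcome under $s$ at the price $p$. Since $\sum_js_j-D$ is strictly increasing, the outcomes under $v^n$ converge, along a further subsequence, to an outcome $(p,q_1,\dots,q_m)$ under $s$.

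Let $(x,q)$ be a deviation as in (\ref{eq:def}), and let $x'<x$ be a continuity point. Then $q<\varepsilon-R_i(x')$, so $(x',q)$ is available against $v^n$ for large $n$. Letting $n\to\infty$ and then $x'\uparrow x$ shows that $s$ is a strong SFE, a contradiction.
\end{proof}

With exact integration the first order conditions also converge, in mean square. Indeed, (\ref{eq:lower}) gives $\sum_i\int(\hat s_i-\Phi_i(p,y_i[\hat s]))^2dp\le2L\rho$.

\section{Rates of Convergence}\label{sec:rates}

Throughout this section $s$ is a strong SFE, $\sigma=\sum_is_i(b)$, and the \emph{data} $C_1,\dots,C_m,D$ are at least of class $C^3$. Analytic data are understood to be analytic on the closed intervals. We assume
\begin{equation}\tag{R}
\begin{gathered}
d(a)>0,\qquad C_i'(s_i(b))<b\ \text{ for all }i,\\
\text{and no two firms with the same entry price both have }C_i''(0)=0.
\end{gathered}
\end{equation}
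The second condition follows from (T). The third holds if the entry prices are distinct, or if the costs are strictly convex quadratics. The data of all the numerical examples in \cite{YC} are analytic and satisfy (T) and the other two conditions. The letter $A$ denotes positive constants that may change from line to line.

\subsection{Behavior of the Equilibrium Near Its Nonsmooth Points}

The \emph{breakpoints} are the entry prices, the capacity prices and $b$. Firm $i$ is \emph{active} on $(c_i,\kappa_i)$.

\begin{prop}\label{P:reg}
Let the data be of class $C^{r+1}$, $r\ge2$. Then $s_i(p)\le A(p-c_i)$ and $M_i(p)\ge(p-c_i)/A$ on $(c_i,b]$. Between consecutive breakpoints, let $x$ be the distance from $p$ to the largest entry price below it. If at least two firms are active there, then
\[
|s_i^{(k)}(p)|\le Ax^{1-k},\qquad1\le k\le r+1.
\]
Otherwise $|s_i^{(k)}|\le A$ for $1\le k\le r$. For analytic data, $|s_i^{(k)}(p)|\le A^kk!\,x^{1-k}$ for all $k\ge1$ in both cases.
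\end{prop}

\begin{proof}
Between consecutive breakpoints the inactive firms have constant supply. A single active firm satisfies $s_i=d(p)(p-C_i'(s_i))$, and the implicit function theorem gives the derivative bounds. If $n\ge2$ firms are active, Proposition \ref{P:structure}(iii) shows that their supplies are locally Lipschitz and satisfy
\begin{equation}\label{eq:ode}
s_i'=\frac1{n-1}\Big(\sum_{j\text{ active}}g_j(p,s_j)-d\Big)-g_i(p,s_i).
\end{equation}
Each $M_j$ is bounded away from zero except near $c_j$. So we need only examine $p=c+x$ for an entry price $c$ and small $x>0$. Call an active firm an entrant if $c_i=c$, and an incumbent otherwise. Put $\Delta_i(x)=s_i(c+x)-s_i(c)$ and $\chi_i=C_i''(0)$.

We first show that $\Delta_i(x)=O(x)$ for all $i$. For an entrant with $\chi_i>0$, the positive margin gives
\begin{equation}\label{eq:entrant}
s_i(c+x)\le x/\chi_i+O(x^2).
\end{equation}
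Suppose that there is no incumbent. By (R), at most one entrant is not covered by (\ref{eq:entrant}). For that firm $R_i(c+2x)-R_i(c)=O(x)$ and $M_i(c+x)\le x$, so (\ref{eq:log}) gives $s_i(c+x)=O(x)$.

If $j$ is an incumbent, then $R_j'=g_j(p,s_j)$ is bounded, so all its rivals have bounded slopes. It remains to bound $\Delta_j$ when $j$ is the only incumbent. Let $\Lambda=g_j(c,s_j(c))-d(c)$. With sums taken over the entrants,
\begin{equation}\label{eq:incumbent}
\sum_is_i'=g_j(p,s_j)-d(p)\ge\Lambda+\Delta_j(x)/L-Ax,
\end{equation}
and $\sum_is_i(c+x)/x\to\Lambda$.

Suppose $\Lambda<\sum_i1/\chi_i$, where $1/0=\infty$. Choose $\theta_i>0$ with $\chi_i\theta_i<1$ and $\sum_i\theta_i>\Lambda$. For each small $x$ some entrant has $s_i\le\theta_ix$, and then $s_j'\le g_i(p,s_i)\le A$. Suppose instead that $\Lambda\ge\sum_i1/\chi_i$. Integrating (\ref{eq:incumbent}) and using (\ref{eq:entrant}) gives $x\Delta_j(x)\le\int_0^{2x}\Delta_j=O(x^2)$. In both cases $\Delta_j(x)=O(x)$.

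For an entrant, $g_i(p,s_i)\ge d(a)>0$ implies $s_i(c+x)\ge x/A$. Then (\ref{eq:log}) on $[c+x,c+2x]$ gives $\log(1+x/M_i(c+x))\le A$, so $M_i(c+x)\ge x/A$.

Now rescale, putting $z_i(t)=\Delta_i(\xi t)/\xi$ for $1\le t\le2$ and small $\xi>0$. In (\ref{eq:ode}) the term of an entrant becomes
\[
\frac{z_i}{t-\big(C_i'(\xi z_i)-c\big)/\xi}.
\]
Along the solution, $z$ is bounded and this denominator is bounded away from zero, uniformly in $\xi$. So the right side of the rescaled system has uniformly bounded derivatives up to order $r$. Repeated differentiation bounds $z^{(k)}$ for $k\le r+1$. For analytic data, the right side is holomorphic and uniformly bounded within a fixed distance of the graph of $z$, and Cauchy's existence theorem gives $|z^{(k)}|\le A^kk!$. Undoing the scaling completes the proof.
\end{proof}

\subsection{The Order of Approximation}

We need polynomial approximations of the slopes that keep their sign and their integral. On an interval $I$, let $E(f)$ be the uniform distance from $f$ to the polynomials of degree less than $r$. We use Nikolskii's inequalities \cite{DL}: a polynomial $Q$ of degree at most $n$ satisfies
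\begin{equation}\label{eq:nik}
\max_I|Q|\le(n+1)|I|^{-1/2}\|Q\|_{L^2(I)},\qquad\max_I|Q|\le(n+1)^2|I|^{-1}\|Q\|_{L^1(I)}.
\end{equation}

\begin{prop}\label{P:poly}
Let $0\le\ell\le f$ be continuous on $I$. There is a polynomial $P\ge0$ of degree less than $r$ such that $\int_IP=\int_If$ and, on $I$,
\[
|P-f|\le2r^2E(f)+2r^4E(\ell),\qquad P\ge\ell-2r^2E(\ell).
\]
\end{prop}

\begin{proof}
All polynomials in this proof have degree less than $r$. Suppose that $P_0$ is a polynomial with $0\le P_0\le f+e$ and $\int P_0\le\int f$, where $e\ge0$. Choose a polynomial $U$ with $f+e\le U\le f+e+2E(f)$. For some $\theta\in[0,1]$, the polynomial $P=U-\theta(U-P_0)\ge P_0$ has the same integral as $f$. The nonnegative polynomial $\theta(U-P_0)$ has mean at most $e+2E(f)$, so (\ref{eq:nik}) gives $|P-f|\le r^2(e+2E(f))$.

Apply this first to $\ell$, with $P_0=0$ and $e=0$. Then apply it to $f$, with the result as $P_0$ and $e=2r^2E(\ell)$.
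\end{proof}

From now on the splines are of class $C^0$. Let $X$ consist of $a$, $b$, the entry prices, and the prices at which two distinct functions among $d,g_1(\cdot,K_1),\dots,g_m(\cdot,K_m)$ take the same finite value. Each pair does so at most once. Discarding points outside $[a,b]$, define
\begin{align*}
T_N&=X\cup\{c_i+L(k/N)^{2r+1}:1\le i\le m,\ -1\le k\le N\},\\
T_r^*&=X\cup\{c_i\pm L2^{-k}:1\le i\le m,\ 0\le k\le r\}.
\end{align*}
These sets are known from the data, and have $O(N)$ and $O(r)$ points. Let $\eta(\tau)$ be the largest length of a knot interval that has a capacity price in its interior, or $0$ if there is none.

\begin{thm}\label{T:rate}
Let $s$ be a strong SFE satisfying \textup{(R)}, and let $\sigma=\sum_is_i(b)$.
\begin{enumerate}
\item[(a)] If the data are of class $C^{r+1}$, $r\ge2$, then for all $N$ and all $\tau\supset T_N$,
\[
\sqrt\rho+\|\hat s-s\|\le A\big(N^{-r}+\eta(\tau)\big).
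\]
\item[(b)] If the data are analytic, then for all $r\ge2$ and all $\tau\supset T_r^*$,
\[
\sqrt\rho+\|\hat s-s\|\le A\big(e^{-\gamma r}+\eta(\tau)\big).
\]
\end{enumerate}
The constants $A,\gamma>0$ depend only on the market and $s$, and in \textup{(a)} on $r$.
\end{thm}

\begin{proof}
The left sides are bounded, since $\rho\le J_\tau(0)\le A$. So we may assume that $\eta=\eta(\tau)$ is small, and that $N$ in (a), or $r$ in (b), is large. We construct a profile $w$ for (\ref{eq:compare}).

Attach two \emph{short intervals} to each entry price $c$, omitting the left one if $c=a$. In (a) they are $[c-\xi_1,c]$ and $[c,c+\xi_{k_0}]$, where $\xi_k=L(k/N)^{2r+1}$ and $k_0$ is a constant fixed below. In (b) they are $[c-L2^{-r},c]$ and $[c,c+L2^{-r}]$. Of the remaining knot intervals, call those with a capacity price in the interior \emph{kink intervals}, and the others \emph{regular}.

On each of these pieces, $w$ will be non-decreasing and agree with $s$ at both ends. This makes $w$ admissible, with $w(b)=s(b)$. On short and kink intervals we take $w$ linear. We bound the gaps pointwise, by (\ref{eq:upper}) with $e_i=y_i[w]-g_i(p,w_i)$. Only firms with $c_i<p$ have a nonzero gap.

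\emph{Short intervals.} We show that $\Gamma_i\le A$. It suffices to bound $g_i(p,w_i)$ and $(K_i-w_i)y_i[w]$. On the right interval $[c,c+\xi]$ all slopes are bounded, by Proposition \ref{P:reg}. Firms with $c_i<c$ have margins bounded away from zero. An entrant has $w_i(c+x)=\theta x$ with $\theta\le A$, and its margin at $c+\xi$ gives $\chi_i\theta\le1-1/A+O(\xi)$. Its margin at $c+x$ is therefore at least $x/A$, and $g_i(p,w_i)\le A$.

On the left interval $[c-\xi,c]$, the margins of the firms with $c_i<c$ are at least $M_i(c)-\xi$. The slope $y_i[w]$ is bounded unless a rival of $i$ jumps at $c$. In that case $y_i[w]\le A/\xi$, while Propositions \ref{P:structure}(iii) and \ref{P:reg} give $K_i-w_i\le A\xi$.

\emph{Kink intervals.} Such an interval $I$ stays a fixed distance from the entry prices, and $s$ is Lipschitz on it. Hence $|w-s|\le A\eta$. Moreover, $y_i[w]$ is within $A\eta$ of the mean of $R_i'$ over $I$, and $g_i(p,w_i)$ is within $A\eta$ of the mean of $g_i(p,s_i)$. A firm that is active throughout $I$ therefore has $|e_i|\le A\eta$. Every other producing firm has $-A\eta\le e_i\le A$ and $K_i-w_i\le A\eta$. In both cases $\Gamma_i\le A\eta$.

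\emph{Regular intervals.} Where no firm is active, take $w=s$, so that all gaps vanish. Otherwise let $x$ be the distance from $I$ to the nearest entry price on its left. Obtain $w_j'$ from Proposition \ref{P:poly} with $f=s_j'$ and $\ell=0$, except in one case treated below.

In (a) put $\zeta_I=(|I|/x)^r$, and take $k_0$ large enough that $|I|\le x$. With at least two active firms, Taylor's theorem and Proposition \ref{P:reg} give $|w'-s'|\le A\zeta_I$. In (b) we also have $|I|\le x$, and $s'$ extends holomorphically, with a uniform bound, to distance $x/A$ from $I$. By Bernstein's theorem \cite{DL}, $E(s_j')$ then decays geometrically in $r$, uniformly in $I$. So the same estimate holds with $\zeta_I=\vartheta^r$ for a fixed $\vartheta<1$. Consequently
\begin{equation}\label{eq:regular}
\begin{aligned}
|w_i-s_i|\le Ax\zeta_I,\quad|y_i[w]-g_i(p,s_i)|&\le A\zeta_I&&\text{for active firms,}\\
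w_i=K_i,\quad y_i[w]-g_i(p,K_i)&\ge-A\zeta_I&&\text{for firms at capacity.}
\end{aligned}
\end{equation}

The exception is (a) with a single active firm $j$, whose supply is only known to be $C^r$. Here let $\ell$ be the maximum of $0$ and the functions $g_i(\cdot,K_i)-d$ of the firms at capacity. Proposition \ref{P:structure}(iii) gives $\ell\le s_j'$. Since $X\subset\tau$, the function $\ell$ coincides on $I$ with one of the functions in the maximum. So $E(\ell)\le A|I|^r$, while $E(s_j')\le A|I|^{r-1}$. Proposition \ref{P:poly} now gives $|w_j-s_j|\le A|I|^r$ and $w_j'\ge\ell-A|I|^r$. As $y_j[w]=d=g_j(p,s_j)$, we again have (\ref{eq:regular}).

The constants in (\ref{eq:regular}) do not depend on $k_0$. By taking $k_0$ in (a), or $r$ in (b), large, we make all $\zeta_I$ so small that an active firm has margin at least $(p-c_i)/A$ at all quantities between $s_i$ and $w_i$. There $\partial_qg_i\le A/(p-c_i)\le A/x$, so $|e_i|\le A\zeta_I$. By (\ref{eq:upper}), all firms have $\Gamma_i\le A\zeta_I^2$ on $I$.

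\emph{Summation.} The Gauss weights are positive, so the pointwise bounds apply to both versions of $J_\tau$. There are at most $m$ kink intervals. If $S$ is the total length of the short intervals, then
\[
J_\tau(w)+\|w-s\|^2\le A\Big(S+\eta^2+\sum_{I\text{ regular}}|I|\zeta_I^2\Big).
\]
In (b), both $S$ and the sum are exponentially small in $r$. In (a), $S\le AN^{-2r-1}$. The regular intervals in $[c+\xi_k,c+\xi_{k+1}]$ whose nearest entry price on the left is $c$ have $\zeta_I\le Ak^{-r}$ and total length at most $Ak^{2r}N^{-2r-1}$. Summing over $k<N$ and over $c$ gives $AN^{-2r}$. Now apply (\ref{eq:compare}).
\end{proof}

On the fixed mesh $T_N$ the error is thus $O(1/N)$. Adding at most $m$ knots at the capacity prices improves it to $O(N^{-r})$.

\subsection{Locating the Capacity Prices}

Let the data be analytic. Suppose that $\kappa_i<b$ is not an entry price; the other capacity prices belong to $X$. By Proposition \ref{P:reg}, $s_i-K_i$ continues analytically from the left across $\kappa_i$. The continuation $f_i$ is negative to the left of $\kappa_i$, so its zero there has a finite order $\nu_i$. Let $\nu$ be the largest of these orders, or $1$ if there are none. We find $\kappa_i$ as a simple zero of $f_i^{(\nu_i-1)}$. For $\nu_i=2$, this resembles the search for smooth contact used for duopolies in \cite{YC}.

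The procedure has integer parameters $r$ and $B$. Put $h_k=2^{-k}B^{-2}$. Let $\tau^0$ be the union of $T_r^*$ and a grid of spacing $h_0$. For $k=0,\dots,r-1$:
\begin{enumerate}
\item Solve (\ref{eq:program}) on $\tau^k$ with degree $r$.
\item For each firm $i$ and each interval $W=[t-1/r,t]\subset[a,b]$ with $t\in r^{-3}\mathbb Z$, compute the best $L^2(W)$ approximation $Q$ of $\hat s_i-K_i$ by a polynomial of degree at most $r$.
\item For every real root $z$ of every nonconstant polynomial among $Q,Q',Q'',\dots$, add the knots $z+lh_{k+1}$, $l=-B,\dots,B$, that lie in $[a,b]$. Call the enlarged mesh $\tau^{k+1}$.
\end{enumerate}
The output is the solution of (\ref{eq:program}) on $\tau^r$. The procedure solves $r+1$ convex programs, each on $O(B^2+r^6B)$ knots.

\begin{thm}\label{T:adapt}
Let the data be analytic, let $s$ be a strong SFE satisfying \textup{(R)}, and let $\sigma=\sum_is_i(b)$. There are $A,\gamma>0$, independent of $r$ and $B$, such that for all $r\ge2$ and $B\ge r^{3\nu}$ the output satisfies
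\[
\sqrt\rho+\|\hat s-s\|\le Ae^{-\gamma r}.
\]
\end{thm}

\begin{proof}
We may assume that $r$ is large. Take $\gamma\le\log2$ for which Theorem \ref{T:rate}(b) holds. It suffices to prove by induction that
\[
\eta(\tau^k)\le\max\{h_k,e^{-\gamma r}\}.
\]
This holds for $k=0$. Refinement does not increase $\eta$, so in the induction step we may assume $h_k>e^{-\gamma r}$. The solution on $\tau^k$ then satisfies $\|\hat s-s\|\le Ah_k$.

Fix $\kappa_i\notin X$, and take the interval $W$ with $\kappa_i-r^{-3}<t\le\kappa_i$. Let $P$ be the Taylor polynomial of $f_i$ of degree $r$ at $\kappa_i$. On the complex disc of radius $3/r$ about $\kappa_i$ we have $|f_i-P|\le(A/r)^{r+1}$. By Cauchy's estimates, $f_i-P$ and its first $\nu$ derivatives are at most $h_k$ in absolute value within distance $2/r$. Since $Q-P$ is the orthogonal projection of $\hat s_i-K_i-P$, we get $\|Q-P\|_{L^2(W)}\le Ah_k$.

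By (\ref{eq:nik}), $|Q-P|\le Ar^{3/2}h_k$ on $W$. By Markov's inequality \cite{DL}, each differentiation multiplies this bound by at most $2r^3$. By the extremal growth of Chebyshev polynomials, extending $W$ by $2r^{-3}$ multiplies it by at most $\cosh(r\operatorname{arcosh}(1+4r^{-2}))\le\cosh\sqrt8$. Hence
\[
\big|Q^{(\nu_i-1)}-f_i^{(\nu_i-1)}\big|\le Ar^{3\nu-3/2}h_k\le Ar^{-3/2}Bh_k\quad\text{on }[\kappa_i-r^{-3},\kappa_i+r^{-3}].
\]
The right side is $O(r^{-9/2})$, and $f_i^{(\nu_i-1)}$ has a simple zero at $\kappa_i$. So $Q^{(\nu_i-1)}$ changes sign at a point $z$ with $|z-\kappa_i|\le Ar^{-3/2}Bh_k<Bh_{k+1}$. The knots added around $z$ enclose $\kappa_i$ in an interval of length at most $h_{k+1}$.
\end{proof}

With exact integration, none of the constants needs to be known. Given $\delta>0$, run the procedure for $B=2,4,8,\dots$ and $r=2,\dots,B$, and stop when $2\rho\le\delta^2$. Theorem \ref{T:bound} then certifies that $\|\hat s-s\|\le\delta$, and that no firm can gain more than $3L\delta$ at any shock that clears in $(a,b)$. By Theorem \ref{T:adapt}, the search stops with $B=O(\log^{3\nu}(1/\delta))$. Thus the number and size of the convex programs are polynomial in $\log(1/\delta)$. This count treats the programs, integrals and polynomial roots as computed exactly, and is not a bound on bit complexity.

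\section{Examples}\label{sec:examples}

The first example shows that collocation at midpoints does not control the residual at other prices. The second shows that the exponent in Theorem \ref{T:rate}(a) cannot be raised.

\begin{example}\label{ex:counter}
Take two firms with zero costs and capacities $5$. Let $D(p)=-p^2/2$, with price cap $1$, so that $[a,b]=[0,1]$. The profile $s_1=s_2=4p-p^2$ has zero gaps, so it is a strong SFE by Theorem \ref{T:bound}(b).

Use the knots $k/N$. Let $u$ be the $C^1$ quadratic spline with $u(0)=0$ and $u'(k/N)=(-1)^kz_k$, where
\[
3z_1=5z_0,\qquad(4k+3)z_{k+1}=10z_k+(4k-3)z_{k-1},\quad1\le k<N,
\]
and $z_0>0$ is chosen so that $z_N=1$. The first equation says that $u+pu'$ vanishes at the first midpoint. The second says that it takes equal values at consecutive midpoints. So it vanishes at all of them.

Rewrite the recurrence as $(4k+3)(z_{k+1}-z_k)=4z_k-(4k-3)(z_k-z_{k-1})$. Induction gives $0\le(4k+3)(z_{k+1}-z_k)\le4z_k$. Hence $z_k$ is non-decreasing, and $z_k\ge(4k+3)/(4N+3)\ge k/N$. It follows that $|u'|\le1$, and that at the knots $|u|\le\frac1{2N}\sum_k(z_k-z_{k-1})\le\frac1{2N}$.

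The splines $s_1+u$ and $s_2-u$ are increasing and stay below capacity. Their residuals in the first order conditions are $\pm(u+pu')$. They therefore solve program (4.3) of \cite{YC} with optimal value $0$, under either of its monotonicity constraints. Yet at every knot $p$ the residual has absolute value at least $p^2-1/(2N)$. For even $N$, it does not tend to zero at $p=1/2$, where both supplies tend to $7/4$ and no constraint binds. Thus the conclusion of \cite[Theorem 3]{YC} fails for these optimal solutions, although the splines themselves converge.
\end{example}

\begin{example}
Fix $r\ge2$ and a nonzero smooth function $\varphi$ supported in $(0,1)$. For each $k\ge k_1$, choose $\lceil2^k/k^2\rceil$ intervals $[t,t+2^{-k}]$ in $[1/2,1]$. For large $k_1$, all of these can be taken disjoint. Let $f(p)=k^{-1}2^{-kr}\varphi(2^k(p-t))$ on each of them, and $f=0$ elsewhere. Then $f\in C^r$, with norm $O(1/k_1)$.

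On $[0,3]$, take marginal costs $0$ and $2$, capacities $3$, and $d(p)=1+p+f(p)/p$. For large $k_1$, the function $d$ is increasing, and the data are of class $C^{r+1}$. In the profile
\[
s_i(p)=\min\{3,(p-c_i)_+d(p)\},
\]
firm 1 reaches capacity before firm 2 enters. So all gaps vanish, and $s$ is a strong SFE satisfying (T) and (R). On $[0,1]$ we have $s_1=p+p^2+f$.

Consider any spline of a fixed degree with $N$ knots, where $N$ is large. Let $k\ge k_1$ be least with $2^k/k^2\ge2N$. At least $N$ intervals of level $k$ contain no knot. Since $\varphi$ is not a polynomial, each of them contributes at least $k^{-2}2^{-k(2r+1)}/A$ to the squared $L^2$ distance from $s_1$. As $2^k=O(N\log^2N)$, that distance is at least $N^{-r}(\log N)^{-2r-2}/A$. So no method that returns splines of a fixed degree has an order higher than $r$ for this market, however it places its knots.
\end{example}

\section{Conclusions}

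Measuring the first order conditions by a duality gap turns the spline method into a convex program. With exact integration, its value bounds both the error and the incentive to deviate. Its solutions converge to any strong SFE with the prescribed total supply at the highest price, for any number of firms and in the presence of jumps. Under (R), the order is optimal for data of finite smoothness once the capacity prices are resolved. For analytic data these prices can be located by the method itself, with a number and size of programs polynomial in the number of correct digits.

We have not obtained a rate when several firms share an entry price and have $C_i''(0)=0$, although Theorems \ref{T:bound} and \ref{T:conv} cover that case. The parameters of the refinement procedure were chosen to keep the proof short, and we have not tested it numerically.

\end{document}
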